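# The Monte-Carlo method for filtering degenerate diffusions: a Sard theorem and Central Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Summary**

A diffusion with a given starting point is observed without noise at finitely many times. The coefficients and the observation function are smooth with bounded derivatives, and the observations have a density. Neither ellipticity nor Hörmander's condition is assumed. We only ask that the Lie brackets be finitely generated in a uniform way, which is automatic if the coefficients are affine, or analytic and periodic, or built from sines, cosines and hyperbolic tangents.

We prove a Sard theorem on Wiener space: almost every value of the observations is non-degenerate in a local sense. For almost every observed sequence and for smooth test functions, we deduce two central limit theorems. One concerns the kernel particle system with exact transitions. The other concerns a weighted procedure which is asymptotically centered and has the rate $\sqrt r$, where $r$ is the number of simulated variables. Finite generation cannot be dropped: for general $C_b^\infty$ coefficients, no algorithm based on evaluating the coefficients has any rate.

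*Keywords:* Filtering, Monte-Carlo methods, Degenerate diffusions, Malliavin calculus, Sard's theorem

*A.M.S. Classification:* 60G35, 60H07, 65C05, 65C30

## 1 Introduction

Let $Z$ be the $\mathbb R^d$-valued solution of

$$dZ_t=a(Z_t)dt+b(Z_t)dW_t,\qquad Z_0=z_0,\tag{1.1}$$

where $W$ is a $d'$-dimensional Wiener process. For a known function $\phi:\mathbb R^d\to\mathbb R^q$, one observes $Y_k=\phi(Z_k)$ at times $k=1,\dots,N$, and one wants to compute the filter

$$\pi_Nf=E(f(Z_N)\mid Y_1=y_1,\dots,Y_N=y_N).\tag{1.2}$$

Case C of Del Moral, Jacod and Protter [8] is of this form, with $\phi$ a coordinate projection. For that case Del Moral and Jacod [7] proved a central limit theorem under uniform ellipticity. Their rate is $n^{2/(4+q)}$ for $n$ particles. When the transitions must be discretized, it is $r^{2/(6+q)}$ for $r$ simulated variables, and the limit is biased. In their last remark they consider weakening the assumptions, but they keep non-degeneracy because they need a transition density.

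The same need runs through later work. Fearnhead, Papaspiliopoulos and Roberts [10] removed the discretization error for a class of elliptic diffusions. Blanchet, Jin and Liu [5] obtained exact samples and unbiased density estimates for uniformly elliptic diffusions with bounded $C^1_b$ coefficients. The methods for noiseless observations in [3], [23] and [26], and the hypoelliptic filter of [9], also start from a transition density.

Here we ask whether non-degeneracy is needed at all. We suppose that the observations have a density, as in the general setting of [7], and we allow $Z$ to have none. The answer depends on a different property, the finite generation of the Lie brackets, stated as Hypothesis (F) below. For smooth coefficients with bounded derivatives we prove the following.

- Under (F), almost every $y=(y_1,\dots,y_N)$ is *regular*: the probability that $Y_k$ is within $\varepsilon$ of $y_k$, while its Malliavin determinant is below $\varepsilon$, decreases faster than any power of $\varepsilon$ (Theorem 3.1).
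- At a regular $y$ of positive density, and for smooth $f$, the kernel particle system with exact transitions satisfies a CLT with the rate $n^{2/(4+q)}$ (Theorem 5.1).
- At the same points, a weighted procedure satisfies a centered CLT with the rate $\sqrt r$, discretization included (Theorem 6.1). It needs no knowledge of the degeneracies.
- Without (F), every algorithm which evaluates the coefficients can be made to converge arbitrarily slowly, at almost every observation, by a model with $C_b^\infty$ coefficients (Theorem 7.1).

The closest earlier results on Theorem 3.1 are those under the UFG condition, of which (F) is a variant. Kusuoka and Stroock [18] obtained smoothing in the directions of the brackets, and Cass, Crisan, Dobson and Ottobre [6] studied the law of $Z_t$ on the manifold which carries it. These results do not control the critical points of $\phi$ on that manifold. The classical Sard theorem is not enough either, because the critical values may be dense. We use Yomdin's quantitative Sard theorem [25], on charts of the type introduced in [20] and [24].

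Localized integration by parts appears in [11], and Malliavin weights for conditional expectations in [12]. Such weights were combined with multilevel methods in [2]. Section 6 also uses the antithetic scheme of Giles and Szpruch [14] and the randomization of Rhee and Glynn [22]. Section 7 draws on Kupka's counterexample to Sard's theorem [17], and on the idea of hiding information in remote digits, due to Ackerman, Freer and Roy [1]. Arbitrarily slow convergence for *unconditional* expectations is shown in [19]; it cannot occur when the derivatives are bounded, as they are here.

As in [7], $N$ is fixed and we claim no uniformity in $N$. We ask for more smoothness than [7] does, and our starting point is not random.

Section 2 contains the assumptions and Section 3 the Sard theorem. Section 4 describes the filter at a regular observation. The two CLTs are in Sections 5 and 6, and the negative result is in Section 7.

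## 2 The assumptions

**1)** We use three classes of $C^\infty$ maps. In $C_b^\infty$ the derivatives of all orders $\ge0$ are bounded. In $C^\infty_{\rm lip}$ those of orders $\ge1$ are bounded. In $C^\infty_{\rm pol}$ they all have polynomial growth. The constant $C$ may change from line to line. Events $A_\varepsilon$ are called *negligible* if $P(A_\varepsilon)=O(\varepsilon^p)$ for every $p$, as $\varepsilon\to0$.

Let $V_1,\dots,V_{d'}$ be the columns of $b$, and set $V_0=a-\frac12\sum_{i\ge1}(\nabla V_i)V_i$ and $[U,V]=(\nabla V)U-(\nabla U)V$. Let $\mathcal V$ be the smallest set of vector fields which contains $V_1,\dots,V_{d'}$ and is stable under $U\mapsto[V_i,U]$ for $0\le i\le d'$.

**Hypothesis (S):** The maps $a$, $b$, $V_0$ and $\phi$ belong to $C^\infty_{\rm lip}$.

**Hypothesis (D):** The law of $F=(Y_1,\dots,Y_N)$ is absolutely continuous on $\mathbb R^{Nq}$.

**Hypothesis (F):** There is a $d\times L$ matrix function $\mathsf E\in C^\infty_{\rm lip}$, with columns $\mathsf E_j$, such that:

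a) Each of the fields $V_i$ ($i\ge1$), $[V_0,\mathsf E_j]$ and $[\mathsf E_i,\mathsf E_j]$ can be written $\mathsf Ec$, where $c:\mathbb R^d\to\mathbb R^L$ is smooth, and $c$ and $(\nabla c)\mathsf E$ are bounded.

b) For some finite set $\mathcal V_0\subset\mathcal V$ and all $z,\eta\in\mathbb R^d$,

$$|\eta^*\mathsf E(z)|\le C(1+|z|)^C\max_{U\in\mathcal V_0}|\eta^*U(z)|.$$

Nothing is assumed about the rank of $\mathsf E(z)$. It may be less than $d$, and it may vary with $z$.

**Proposition 2.1** *Under (S), each of the following conditions implies (F).*

*(i) $b$ is bounded, and $\max_{U\in\mathcal V_0}|\eta^*U(z)|\ge C^{-1}(1+|z|)^{-C}|\eta|$ for some finite $\mathcal V_0\subset\mathcal V$.*

*(ii) $a$ and $b$ are affine.*

*(iii) $a,b\in C_b^\infty$, and finitely many elements of $\mathcal V$ generate all the others over $C_b^\infty$ (the UFG condition).*

*(iv) The entries of $a$ and $b$ belong to a Noetherian subalgebra $\mathcal R$ of $C_b^\infty$ which contains the constants and is stable under differentiation.*

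**Proof.** In case (i) take for $\mathsf E$ the identity matrix. For the other cases, note that the linear span of $\mathcal V$ is a Lie algebra, by Jacobi's identity. In case (ii) this span consists of affine fields, and we take for the $\mathsf E_j$ a finite spanning subset of $\mathcal V$; the functions $c$ are then constant. In case (iii) we take the generators. In case (iv), $\mathcal V$ generates a submodule of the Noetherian module $\mathcal R^d$, so (iii) holds. $\square$

**2)** Condition (iv) requires no computation of brackets. It holds for all real analytic coefficients which are periodic in each variable, because the analytic functions on a torus form a Noetherian ring [13].

It also holds for coefficients in the smallest algebra which contains the constants, and which contains $\sin(\ell+u)$, $\cos(\ell+u)$ and $\tanh(\ell+u)$ for every affine $\ell$ and every $u$ in the algebra. Indeed, list the subexpressions of this form which occur in the coefficients, with sines and cosines in pairs. They generate an algebra which is stable under differentiation, and which is Noetherian by Hilbert's basis theorem. So all coefficients given by feed-forward networks with activation $\tanh$ are covered.

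**3)** Under these hypotheses the density of the observations can still be very irregular. Let $Z$ be a real Wiener process and $\phi(z)=\cos z+\cos(\sqrt2z)$. The line $(z,\sqrt2z)$ is dense in the torus, and it is transversal to the curve $\sin u+\sqrt2\sin v=0$. On this curve $\cos u+\cos v$ takes all values in $[-2,2]$. So the critical values of $\phi$ are dense in $[-2,2]$, and the density of $Y_1$ is essentially unbounded on every subinterval. The results of Sections 3 to 6 apply to this example.

## 3 Almost every observation is regular

Let $J_t$ be the derivative of $Z_t$ with respect to $z_0$. Set

$$\Sigma_k=\int_{k-1}^kJ_t^{-1}(bb^*)(Z_t)(J_t^{-1})^*dt,\qquad \gamma_k=\nabla\phi(Z_k)J_k\Sigma_kJ_k^*\nabla\phi(Z_k)^*,\qquad \Delta_k=\det\gamma_k.$$

Thus $\gamma_k$ is the Malliavin matrix of $Y_k$ relative to the noise on $[k-1,k]$. We call $y=(y_1,\dots,y_N)$ *regular* if

$$E\big((\Delta_k+|Y_k-y_k|)^{-p}\big)<\infty\qquad\text{for all }p<\infty\text{ and }k\le N.\tag{3.1}$$

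**Theorem 3.1** *Assume (S) and (F). Then Lebesgue-almost every $y\in\mathbb R^{Nq}$ is regular.*

We fix $k$ and begin with two lemmas, both under (S) and (F). The first one reduces the problem to the function

$$s(z)=\min_{\zeta\in\mathbb R^q,\,|\zeta|=1}|\zeta^*\nabla\phi(z)\mathsf E(z)|.$$

**Lemma 3.2** *For some $\lambda\in(0,1)$, the events $\{\Delta_k\le\varepsilon,\ s(Z_k)>\varepsilon^\lambda\}$ are negligible.*

**Proof.** We use Norris' lemma in the form given in [15, Section 4]. Let $dx_t=A_tdt+B_tdW_t$ on an interval of length one, where the adapted processes $x,A,B$ have $\frac13$-Hölder norms in every $L^p$. Then, for a universal $\vartheta>0$, the events $\{\sup|x|\le\varepsilon,\ \sup|A|+\sup|B|>\varepsilon^\vartheta\}$ are negligible. The constants depend only on the $L^p$ bounds.

For a non-random $\eta$ with $|\eta|\le1$ and for $U\in\mathcal V$, set $x_U(t)=\eta^*J_t^{-1}U(Z_t)$ on $[k-1,k]$. Then

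$$dx_U=\Big(x_{[V_0,U]}+\frac12\sum_{i\ge1}x_{[V_i,[V_i,U]]}\Big)dt+\sum_{i\ge1}x_{[V_i,U]}dW^i,\qquad \eta^*\Sigma_k\eta=\sum_{i\ge1}\int_{k-1}^kx_{V_i}^2dt.$$

The Hölder norms of these processes are bounded in every $L^p$, uniformly in $\eta$. If $\int x^2\le2\varepsilon$ and the Hölder norm of $x$ is at most $\varepsilon^{-1/6}$, then $\sup|x|\le C\varepsilon^{1/10}$. One application of Norris' lemma transfers smallness from $x_U$ to $x_{[V_i,U]}$ for $i\ge1$, and two applications transfer it to $x_{[V_0,U]}$. By induction there is $\lambda'\in(0,1)$ such that the events

$$\Big\{\eta^*\Sigma_k\eta\le2\varepsilon,\ \max_{U\in\mathcal V_0}|x_U(k)|>\varepsilon^{\lambda'}\Big\}$$

are negligible, uniformly in $\eta$.

Apply this to the $O(\varepsilon^{-2d})$ points of an $\varepsilon^2$-net of the unit ball. Discard also the negligible event on which $|\Sigma_k|$, or $|J_k^{-1}U(Z_k)|$ for some $U\in\mathcal V_0$, exceeds $\varepsilon^{-1/2}$. Outside a negligible event we obtain, for all $|\eta|\le1$ simultaneously,

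$$\eta^*\Sigma_k\eta\le\varepsilon\quad\Rightarrow\quad\max_{U\in\mathcal V_0}|\eta^*J_k^{-1}U(Z_k)|\le2\varepsilon^{\lambda'}.$$

If $\Delta_k\le\varepsilon^q$, there is a unit vector $\zeta$ with $\zeta^*\gamma_k\zeta\le\varepsilon$. Take $\eta=J_k^*\nabla\phi(Z_k)^*\zeta/(1+|\nabla\phi(Z_k)J_k|)$. By (F-b) we get $s(Z_k)\le\Lambda\varepsilon^{\lambda'}$, where $\Lambda$ has moments of all orders. The claim follows with $\lambda=\lambda'/(2q)$. $\square$

The second lemma says that $Z_k$ is very likely to lie in one of a small number of finite-dimensional charts.

**Lemma 3.3** *There are a ball $B\subset\mathbb R^L$, a random integer $\nu$ with $E(e^{p\nu})<\infty$ for all $p$, and for each $n\ge1$ a non-random family $\mathcal C_n$ of at most $e^{Cn}$ smooth maps $\Phi:B\to\mathbb R^d$, such that:*

*a) On $\{\nu\le n\}$, the point $Z_k$ is in the range of some $\Phi\in\mathcal C_n$.*

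*b) The derivatives of orders $1,\dots,2L$ of each $\Phi\in\mathcal C_n$ are bounded by $e^{Cn}$.*

*c) For each $\Phi\in\mathcal C_n$ we have $\nabla\Phi=\mathsf E(\Phi)\Pi$, where the $L\times L$ matrix function $\Pi$ has operator norm at most 2.*

**Proof.** 1) By (F-a) we can write, column by column, $[V_0,\mathsf E]=\mathsf EK_0$ and $[\mathsf E_j,\mathsf E]=\mathsf EK_j$, and also $V_i=\mathsf Ec_i$ for $i\ge1$. Let $(U,K)$ be either $(V_0,K_0)$, or $(\mathsf Eu,\sum_ju_jK_j)$ with $u\in\mathbb R^L$. The flow $e^{tU}$ satisfies

$$\nabla e^{tU}(z)\,\mathsf E(z)=\mathsf E(e^{tU}z)P_t^U(z),\qquad\text{where}\quad \partial_tP_t^U=-K(e^{tU}z)P_t^U,\quad P_0^U=I.\tag{3.2}$$

Indeed, both sides solve $\dot M=\nabla U(e^{tU}z)M$ with the same initial value.

Set $\Phi_z(u)=e^{\mathsf Eu}z$ and $\Phi_z(t,u)=e^{tV_0}\Phi_z(u)$. Variation of constants and (3.2) give

$$\nabla_u\Phi_z(t,u)=\mathsf E(\Phi_z(t,u))\,\Pi_z(t,u),\qquad \Pi_z(t,u)=P_t^{V_0}(\Phi_z(u))\int_0^1P^{\mathsf Eu}_{1-v}(\Phi_z(vu))dv.\tag{3.3}$$

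The $K_j$ are bounded. So there is $\delta>0$ such that $\Pi_z$ and $\Pi_z^{-1}$ have norm at most 2 for all $z$, all $t\in[0,\delta]$ and all $u$ in $B=\{|u|\le4\delta\}$. By (3.3) and (F-a), the $u$-derivatives of $K_j(\Phi_z(t,u))$ and $c_i(\Phi_z(t,u))$ are bounded on this set, uniformly in $z$. By the linear equation in (3.2), the same is true of $\nabla_u\Pi_z$.

2) Let $\mathrm d(z,z')\in[0,\infty]$ be the infimum of $\int|v_t|dt$ over all paths $\dot z_t=\mathsf E(z_t)v_t$ from $z$ to $z'$. By (3.2) and (3.3), for $t\ge0$ and $u,u'\in B$,

$$\mathrm d(e^{tV_0}z,e^{tV_0}z')\le e^{Ct}\mathrm d(z,z'),\qquad \mathrm d(\Phi_z(u),\Phi_z(u'))\le2|u-u'|.\tag{3.4}$$

Moreover $\Phi_z(B)$ contains the open $\mathrm d$-ball with center $z$ and radius $2\delta$. To see this, take a path from $z$ with $\int|v_t|dt<2\delta$, and solve $\dot u_t=\Pi_z(0,u_t)^{-1}v_t$ with $u_0=0$. Then $u_t$ stays in $B$, and $\Phi_z(u_t)$ solves the same equation as $z_t$.

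Hence every open $\mathrm d$-ball of radius $2\delta$ is covered by a fixed number $A$ of open balls of radius $\delta$. A point at distance less than $(n+1)\delta$ from $z$ is within $\delta$ of a point at distance less than $n\delta$. By induction, every ball of radius $n\delta$ is covered by $A^n$ balls of radius $\delta$.

We cover in this way the ball with radius $n\delta$ and center $z_*=e^{kV_0}z_0$, keeping only the small balls which meet it. Let $\mathcal C_n$ consist of the maps $\Phi_z$, where $z$ runs through their centers. Since $\mathsf E$ has linear growth, these centers satisfy $|z|\le e^{Cn}$. By the variational equations, the derivatives of $\Phi_z$ up to order $2L$ are bounded by $C(1+|z|)^C$ on $B$. This gives (b), and (c) follows from (3.3).

3) It remains to bound $\mathrm d(z_*,Z_k)$. For a starting point $z$, solve the Stratonovich equation

$$dU_t=\sum_{i\ge1}\Pi_z(t,U_t)^{-1}c_i(\Phi_z(t,U_t))\circ dW^i_t,\qquad U_0=0,$$

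up to the time $\tau=\delta\wedge\inf\{t:|U_t|=\delta\}$. By (3.3), $\Phi_z(t,U_t)$ is the solution of (1.1) started at $z$. By Step 1, the Itô coefficients of $U$ are bounded uniformly in $z$. So $P(\tau\le t)\le Ct$ for $t<\delta$, and $\omega(\mu)=\sup_zE(e^{-\mu\tau})$ tends to 0 as $\mu\to\infty$.

Restart this construction from the current position each time it stops. This gives stopping times $0=T_0<T_1<\cdots$ with $P(T_n<k)\le e^{\mu k}\omega(\mu)^n$ for every $\mu>0$. Hence $\nu_0=\min\{n:T_n\ge k\}$ has all exponential moments.

For $T_n\le t\le T_{n+1}\wedge k$ we have $e^{(k-t)V_0}Z_t=e^{(k-T_n)V_0}\Phi_{Z_{T_n}}(u)$ for some $|u|\le\delta$. Adding the displacements and using (3.4), we get $\mathrm d(z_*,Z_k)\le2\delta e^{Ck}\nu_0$. So (a) holds with $\nu=\lceil2e^{Ck}\rceil\nu_0+1$. $\square$

**Proof of Theorem 3.1.** We use the following case of Yomdin's theorem [25]. Let $g:B\to\mathbb R^q$ have derivatives of orders $1,\dots,2L$ bounded by 1, and let $\varepsilon\le1$. Then the image under $g$ of the set $\{u:\min_{|\zeta|=1}|\zeta^*\nabla g(u)|\le\varepsilon\}$ is covered by $C\varepsilon^{-q+1/2}$ balls of radius $\varepsilon$, where $C$ depends only on $B$ and $q$. So the $\varepsilon$-neighborhood of this image has Lebesgue measure at most $C\sqrt\varepsilon$.

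Let $\mathcal N(n,\varepsilon)$ be the set of all $x\in\mathbb R^q$ such that $s(z)\le\varepsilon$ and $|\phi(z)-x|\le\varepsilon$ for some $z$ in the range of some $\Phi\in\mathcal C_n$. We apply the above to the maps $e^{-C'n}\phi\circ\Phi$, with $C'$ large. By Lemma 3.3 (b) and (c),

$$\operatorname{Leb}(\mathcal N(n,\varepsilon))\le e^{Cn}\sqrt\varepsilon.$$

Take $n_j=\lceil\eta j\rceil$, with $\eta>0$ so small that $\sum_j\operatorname{Leb}(\mathcal N(n_j,2^{-j}))<\infty$. Almost every $y_k$ belongs to only finitely many of these sets. For such a $y_k$ and for all large $j$, Lemma 3.3 (a) gives

$$P\big(s(Z_k)\le2^{-j},\ |Y_k-y_k|\le2^{-j}\big)\le P(\nu>\eta j)=O(2^{-pj})\qquad\text{for all }p.$$

Together with Lemma 3.2, this shows that the events $\{\Delta_k+|Y_k-y_k|\le\varepsilon\}$ are negligible, which is (3.1). $\square$

## 4 The filter at a regular observation

In Sections 4 to 6 we assume (S) and fix a regular $y$. Hypothesis (F) serves only to ensure that almost every $y$ is regular. For the derivative $D$ and the spaces $\mathbb D^{s,p}$ and $\mathbb D^\infty$ we refer to [21].

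**1)** For $k\le N$ and $l\le d$, with $e_l$ the $l$th basis vector, set

$$u_t^{k,l}=1_{(k-1,k]}(t)\,b(Z_t)^*(J_t^{-1})^*e_l,\qquad \mathcal D_{k,l}G=\int D_tG\,u_t^{k,l}dt,\qquad M_{k,l}=\int u_t^{k,l}\cdot dW_t.$$

The $\mathcal D_{k,l}$ are derivations of $\mathbb D^\infty$, and $E(\mathcal D_{k,l}G)=E(M_{k,l}G)$. We have $\mathcal D_{k,l}Z_k=J_k\Sigma_ke_l$, and $\mathcal D_{k,l}Z_j=0$ for $j<k$.

Apply the $Nq$ derivations $\sum_l(\nabla\phi(Z_k)J_k)_{il}\mathcal D_{k,l}$ to the $Nq$ components of $F$. The resulting matrix is block triangular, with diagonal blocks $\gamma_k$, so its determinant is $\Delta=\prod_k\Delta_k$. By Cramer's rule there are $c_{i,k,l}\in\mathbb D^\infty$, polynomial in the entries of the $\nabla\phi(Z_k)J_k$ and the $\mathcal D_{k,l}F$, such that

$$\sum_{k,l}c_{i,k,l}\,\mathcal D_{k,l}F^j=\Delta\,\delta_{ij},\qquad 1\le i,j\le Nq.\tag{4.1}$$

Set $\rho=\Delta^2+|F-y|^2$. If $\Delta\le\varepsilon^N$, then some $\Delta_k$ is at most $\varepsilon$. So (3.1) shows that $1/\rho$ has moments of all orders. It follows that $\varphi(\Delta,F-y)\in\mathbb D^\infty$ whenever $\varphi$ is positively homogeneous and smooth outside the origin.

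We fix such a function $\chi_0(v,x)$ of degree 0, with values in $[0,1]$, equal to 1 for $|x|\le v/2$ and to 0 for $|x|\ge v$. We set $\chi=\chi_0(\Delta,F-y)$.

Let $\mathbb D_0$ be the set of all $G\in\mathbb D^\infty$ which vanish on $\{|F-y|\ge\Delta\}$. On $\mathbb D_0$, division by $\Delta$ is multiplication by some $\varphi(\Delta,F-y)$ as above. Since $D$ is local, the operators

$$\mathcal T_iG=\sum_{k,l}(M_{k,l}-\mathcal D_{k,l})\Big(\frac{c_{i,k,l}\,G}{\Delta}\Big)$$

map $\mathbb D_0$ continuously into itself. By (4.1),

$$E(\partial_ig(F)\,G)=E(g(F)\,\mathcal T_iG),\qquad G\in\mathbb D_0,\quad g\in C_b^\infty.\tag{4.2}$$

For an integer $s\ge1$ let $\mathcal P_s=\prod_i(1-\mathcal T_i^2)^s$, with the factors in a fixed order. Let $\kappa_s$ be the function with Fourier transform $\prod_i(1+\xi_i^2)^{-s}$. Its derivatives up to order $2s-2$ are bounded and uniformly continuous, and $\kappa_2(x)=\prod_i\frac14(1+|x_i|)e^{-|x_i|}$.

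**Proposition 4.1** *For each $G\in\mathbb D^\infty$ there is $p_G\in C_b^\infty(\mathbb R^{Nq})$ such that the total variation of the measure $E(G1_{\{F\in dx\}})-p_G(x)dx$ on the ball $\{|x-y|\le h\}$ is $O(h^p)$ for every $p$. Moreover*

$$\langle G\rangle:=p_G(y)=E\big(\kappa_2(F-y)\,\mathcal P_2(\chi G)\big).\tag{4.3}$$

**Proof.** By (4.2), the Fourier transform of the measure $E(\chi G1_{\{F\in dx\}})$ is rapidly decreasing. So this measure has a density $p_G\in C_b^\infty$. On $\{\chi\ne1,\ |F-y|\le h\}$ we have $\rho\le5h^2$. These events are thus negligible, which gives the first claim.

Now let $\psi_h$ be a smooth approximate identity. By (4.2),

$$E(\psi_h(F-y)\chi G)=E\big((\kappa_2*\psi_h)(F-y)\,\mathcal P_2(\chi G)\big),$$

and (4.3) follows as $h\to0$. $\square$

In particular, under (S), (F) and (D) the density of the observations has a Taylor expansion of every order, in the $L^1$ sense, at almost every point.

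We call $y$ *admissible* if it is regular and $\langle1\rangle>0$. For $f\in C^\infty_{\rm pol}$ we then set

$$\pi_Nf=\frac{\langle f(Z_N)\rangle}{\langle1\rangle}=\lim_{h\to0}E\big(f(Z_N)\,\big|\,|F-y|\le h\big).\tag{4.4}$$

Theorem 3.1 and Lebesgue's differentiation theorem give at once:

**Corollary 4.2** *Under (S), (F) and (D), the observed sequence is almost surely admissible, and (4.4) is a version of (1.2).*

**2)** For the particle system we need a one-step version of this construction. Let $(\mathcal F_t)$ be the filtration of $W$. For $\psi\in C_c^\infty(\mathbb R^q)$ write $\psi_h(x)=h^{-q}\psi(x/h)$.

**Lemma 4.3** *There are linear maps $\mathcal H_k:\mathbb D^\infty\to\mathbb D^\infty$ with the following property. If $\psi\in C_c^\infty(\mathbb R^q)$ and $G_h\to G$ in $\mathbb D^\infty$ as $h\to0$, then*

$$E\big(\psi_h(Y_k-y_k)G_h\mid\mathcal F_{k-1}\big)\ \to\ \Big(\int\psi\Big)\mathcal H_kG\qquad\text{in }\mathbb D^\infty.$$

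**Proof.** Repeat the construction above with $(Y_k,y_k,\Delta_k)$ in place of $(F,y,\Delta)$, using only the $\mathcal D_{k,l}$ with this index $k$. These derivations annihilate $\mathcal F_{k-1}$-measurable variables, so (4.2) holds conditionally on $\mathcal F_{k-1}$. For every $s$, the conditional expectation in the statement therefore equals

$$E\big((\kappa_s*\psi_h)(Y_k-y_k)\,\mathcal P_s(\chi G_h)\mid\mathcal F_{k-1}\big)+E\big(\psi_h(Y_k-y_k)(1-\chi)G_h\mid\mathcal F_{k-1}\big).$$

Conditional expectation is continuous on each Sobolev space. So the first term converges in every $\mathbb D^{2s-2,p}$ to

$$\Big(\int\psi\Big)\,E\big(\kappa_s(Y_k-y_k)\,\mathcal P_s(\chi G)\mid\mathcal F_{k-1}\big).$$

The integrand of the second term has Sobolev norms of polynomial growth in $1/h$. It vanishes, with its derivatives, outside a negligible event. By Hölder's inequality it tends to 0 in $\mathbb D^\infty$. The limit cannot depend on $s$, and this defines $\mathcal H_k$. $\square$

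We write $\langle G\rangle_k=\mathcal H_1\cdots\mathcal H_kG$, which is a constant, and $\langle1\rangle_0=1$. If $G$ is $\mathcal F_N$-measurable, then $\langle G\rangle_N=\langle G\rangle$. Indeed, when $\int\psi=1$, both are the limit of $E(G\prod_k\psi_h(Y_k-y_k))$.

## 5 A Central Limit Theorem for the particle system

In this section we suppose that the transition kernel $Q$ of $Z$ at time 1 can be simulated exactly. Choose $\psi\in C_c^\infty(\mathbb R^q)$ with $\psi\ge0$, $\int\psi=1$ and $\int x\psi(x)dx=0$. Set

$$h=n^{-1/(4+q)},\qquad \psi_{n,k}(z)=\psi_h(\phi(z)-y_k).$$

- **Step 0:** $\Psi_0^n$ is the Dirac mass at $z_0$.
- **Step $k\ge1$:** Draw $Z_k^1,\dots,Z_k^n$ independently from $\Psi_{k-1}^nQ$. Let $\Psi_k^n$ be the probability which gives $Z_k^i$ a mass proportional to $\psi_{n,k}(Z_k^i)$. If all these weights vanish, set $\Psi_k^n=\Psi_0^n$.

This is the system of [7], with one change. We do not reset the simulated observation to $y_k$, since this could move a particle off the manifold which carries $Z_k$.

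**Theorem 5.1** *Assume (S). Let $y$ be admissible and $f\in C^\infty_{\rm pol}$. Set $R_N=f(Z_N)-\pi_Nf$ and $R_{k-1}=\mathcal H_kR_k$. Then $n^{2/(4+q)}(\Psi_N^nf-\pi_Nf)$ converges in law to a Gaussian variable whose mean and variance are*

$$\frac1{2\langle1\rangle}\sum_{k=1}^N\sum_{i,j=1}^q\frac{\partial^2p_{R_N}}{\partial x_k^i\partial x_k^j}(y)\int x^ix^j\psi(x)dx,\qquad \frac{\int\psi^2}{\langle1\rangle^2}\sum_{k=1}^N\langle1\rangle_{k-1}\langle R_k^2\rangle_k.\tag{5.1}$$

*Under (S), (F) and (D), this holds for almost every observed sequence.*

**Proof.** 1) Define unnormalized measures by $\Gamma_0^n=\Psi_0^n$ and

$$\Gamma_k^ng=(\Gamma_{k-1}^n1)\,\frac1n\sum_{i=1}^n(\psi_{n,k}\,g)(Z_k^i),$$

so that $\Gamma_k^n=(\Gamma_k^n1)\Psi_k^n$. For functions $g^n$ of polynomial growth, write $g^n\to_kG$ if $g^n(Z_k)\to G$ in $\mathbb D^\infty$. This convergence is stable under products. By Lemma 4.3 applied to $\psi^j$, it implies

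$$h^{(j-1)q}\,Q(\psi_{n,k}^j\,g^n)\ \to_{k-1}\ \Big(\int\psi^j\Big)\mathcal H_kG,\qquad j\ge1.\tag{5.2}$$

We claim that

$$g^n\to_kG\quad\Rightarrow\quad\Gamma_k^ng^n\to\langle G\rangle_k\ \text{ in probability.}\tag{5.3}$$

This is trivial for $k=0$. Given the first $k-1$ steps, $\Gamma_k^ng^n$ has mean $\Gamma_{k-1}^nQ(\psi_{n,k}g^n)$, and its variance is at most

$$\frac1{nh^q}\,(\Gamma_{k-1}^n1)\ \Gamma_{k-1}^n\big(h^qQ(\psi_{n,k}^2(g^n)^2)\big).$$

Since $nh^q\to\infty$, (5.3) follows from (5.2) by induction.

2) Set $g_N^n=f-\pi_Nf$ and $g_{k-1}^n=Q(\psi_{n,k}g_k^n)$, so that $g_k^n\to_kR_k$. Then

$$\sqrt{nh^q}\,\big(\Gamma_N^ng_N^n-g_0^n(z_0)\big)=\sum_{k=1}^N\sum_{i=1}^n\sqrt{\frac{h^q}n}\,(\Gamma_{k-1}^n1)\Big((\psi_{n,k}g_k^n)(Z_k^i)-\Psi_{k-1}^ng_{k-1}^n\Big).$$

In lexicographic order the summands are martingale increments. Their conditional variances add up to

$$\sum_{k=1}^N\Big((\Gamma_{k-1}^n1)\,\Gamma_{k-1}^n\big(h^qQ(\psi_{n,k}^2(g_k^n)^2)\big)-h^q(\Gamma_{k-1}^ng_{k-1}^n)^2\Big).$$

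By (5.2) and (5.3), this converges in probability to $(\int\psi^2)\sum_k\langle1\rangle_{k-1}\langle R_k^2\rangle_k$. Their conditional fourth moments add up to at most

$$\frac{16}{nh^q}\sum_{k=1}^N(\Gamma_{k-1}^n1)^3\ \Gamma_{k-1}^n\big(h^{3q}Q(\psi_{n,k}^4(g_k^n)^4)\big),$$

which tends to 0 in probability. So the CLT for martingale arrays [16] applies.

3) By Proposition 4.1,

$$g_0^n(z_0)=\int p_{R_N}(x)\prod_k\psi_h(x_k-y_k)\,dx+O(h^3).$$

We have $p_{R_N}(y)=0$ and $\sqrt{nh^q}=h^{-2}=n^{2/(4+q)}$. By Taylor's formula, $h^{-2}g_0^n(z_0)$ converges to $\langle1\rangle$ times the mean in (5.1). Finally $\Gamma_N^n1\to\langle1\rangle>0$ in probability, and $\Psi_N^nf-\pi_Nf=\Gamma_N^ng_N^n/\Gamma_N^n1$ when $\Gamma_N^n1>0$. $\square$

## 6 The square-root rate in the number of simulated variables

We no longer assume that $Q$ can be simulated. As in [7], a Gaussian vector counts as one simulated variable.

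**1)** We first write (4.3) as an expectation for a larger diffusion. Following the idea of [4], we call an equation

$$d\mathcal Z_t=\alpha_0(\mathcal Z_t)dt+\sum_{i\ge1}\alpha_i(\mathcal Z_t)dW_t^i\tag{6.1}$$

with non-random initial value *graded* if it has the following two properties.

- The coefficients are in $C^\infty_{\rm pol}$. They may change at integer times.
- The coordinates are split into ordered blocks. The coefficients of a block depend only on that block and the preceding ones, and their first derivatives with respect to that block are bounded.

The processes $Z$, $J$, $J^{-1}$, their versions stopped at times $1,\dots,N$, and the running integrals defining $\Sigma_k$ and $M_{k,l}$ together solve a graded equation. If $\mathcal Z$ solves a graded equation which contains these components, then $\mathcal Z'=\mathcal D_{k,l}\mathcal Z$ solves

$$d\mathcal Z'=\nabla\alpha_0(\mathcal Z)\mathcal Z'dt+\sum_{i\ge1}\nabla\alpha_i(\mathcal Z)\mathcal Z'dW^i+\sum_{i\ge1}\alpha_i(\mathcal Z)(u^{k,l})^idt,\qquad \mathcal Z'_0=0.$$

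So $(\mathcal Z,\mathcal Z')$ again solves a graded equation. After finitely many such extensions we obtain, for $f\in C^\infty_{\rm pol}$,

$$\langle f(Z_N)\rangle=E(\Theta_f(\mathcal Z_N)).\tag{6.2}$$

The function $\Theta_f$ is obtained by expanding $\kappa_2(F-y)\mathcal P_2(\chi f(Z_N))$ with the chain rule, and it is linear in $f$. It is $\kappa_2(F-y)$ times a finite sum of products of a $C^\infty_{\rm pol}$ function and a homogeneous function of $(\Delta,F-y)$. We regard $\rho$ as a $C^\infty_{\rm pol}$ function of $\mathcal Z_N$. Then $\Theta_f$ is $C^2$ on $\{\rho>0\}$, and

$$|\nabla^j\Theta_f(z)|\le C\big(1+|z|+1/\rho(z)\big)^C,\qquad j=0,1,2.\tag{6.3}$$

We set $\Theta_f^m=\Theta_f$ on $\{\rho\ge1/m\}$, and $\Theta_f^m=0$ elsewhere.

**2)** Next we describe the procedure. Let $\beta_{ij}=\frac12(\nabla\alpha_j)\alpha_i$ for $i,j\ge1$. For a step $h=1/m$ with Wiener increment $w$, set $\mathcal E(z,w)=z+\alpha_0(z)h+\sum_{i\ge1}\alpha_i(z)w^i$. We use the scheme

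$$z\ \mapsto\ \mathcal E(z,w)+1_{\{|\beta(z)|\le\sqrt m\}}\sum_{i,j}\beta_{ij}(z)(w^iw^j-h\delta_{ij}).\tag{6.4}$$

For $\ell\ge1$ and $m=2^{\ell-1}$, simulate $N2^\ell$ Wiener increments of length $1/(2m)$, and compute three approximations of $\mathcal Z_N$:

- $z^+$, by the scheme with step $1/(2m)$;
- $z^-$, by the same scheme after exchanging the two increments within each step of length $1/m$;
- $z^c$, by the scheme with step $1/m$, driven by the sums of these pairs.

Set $\xi_\ell(f)=\frac12\big(\Theta_f^{2m}(z^+)+\Theta_f^{2m}(z^-)\big)-\Theta_f^m(z^c)$. Let $\xi_0(f)$ be the value of $\Theta_f^1$ at the end of the scheme with step 1.

Finally, draw an independent level $\ell$ with probability $p_\ell=(1-2^{-3/2})2^{-3\ell/2}$, and set $\Xi(f)=\xi_\ell(f)/p_\ell$. With $n$ independent copies of $\Xi$, our approximation is

$$\hat\pi_N^nf=\sum_{i=1}^n\Xi_i(f)\Big/\sum_{i=1}^n\Xi_i(1),$$

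or 0 if the denominator vanishes. Let $r_n$ be the total number of simulated variables. The number of evaluations of the coefficients and their derivatives is at most $Cr_n$. The matrix $\mathsf E$ is not used.

**Theorem 6.1** *Assume (S). Let $y$ be admissible and $f\in C^\infty_{\rm pol}$. Then $\Xi(f)$ is square integrable, with mean $\langle f(Z_N)\rangle$. Moreover $\sqrt{r_n}\,(\hat\pi_N^nf-\pi_Nf)$ converges in law to a centered Gaussian variable with variance*

$$\Big(1+\frac{3+\sqrt2}2N\Big)\frac{E\big(\Xi(f-\pi_Nf)^2\big)}{\langle1\rangle^2}.\tag{6.5}$$

*Under (S), (F) and (D), this holds for almost every observed sequence.*

We need the estimate of [14] for graded equations, whose coefficients are not globally Lipschitz.

**Lemma 6.2** *In every $L^p$, the variables $z^\pm-\mathcal Z_N$ and $z^c-\mathcal Z_N$ are $O(m^{-1/2})$, and $\frac12(z^++z^-)-z^c$ is $O(m^{-1})$.*

**Proof.** 1) All the estimates below hold in every $L^p$, uniformly in the index $v\le Nm$ of the step. Let $e_v$ be $\mathcal F_{(v+1)h}$-measurable. We say that $(e_v)$ *has order* $\sigma$ if $e_v$ is the sum of a martingale increment which is $O(h^{\sigma+1/2})$ and a term which is $O(h^{\sigma+1})$. Consider recursions

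$$z_{v+1}=\mathcal E(z_v,w_v)+e_v$$

started at $\mathcal Z_0$. We shall use two facts.

(a) If $e$ has order 0, then $z_v=O(1)$.

(b) If $e$ and $e'$ have order 0 and $e-e'$ has order $\sigma$, then $z_v-z_v'=O(h^\sigma)$.

To prove them, let $x$ be one block of $z$ and let $\hat x$ collect the preceding blocks. The coefficients $\alpha^x$ of this block satisfy

$$|\alpha^x(z)|\le C|x|+C(1+|\hat x|)^C,\qquad |\alpha^x(z)-\alpha^x(z')|\le C|x-x'|+C(1+|z|+|z'|)^C|\hat x-\hat x'|.$$

So (a), and then (b), follow by induction on the blocks from the inequalities of Burkholder, Hölder and Gronwall.

The last term of (6.4) has order 0 because of the truncation. By (a) the scheme has bounded moments. Hence that term has in fact order $1/2$, and removing the truncation changes it by $O(h^p)$ for every $p$. The sequence $\mathcal Z_{vh}$ also satisfies such a recursion, with $e$ of order $1/2$. By (b), $z^c-\mathcal Z_N=O(h^{1/2})$.

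2) Write $w_v=w'+w''$ for the increments over the two half steps, and set

$$S^{ij}=w_v^iw_v^j-h\delta_{ij},\qquad A^{ij}=w'^iw''^j-w''^iw'^j.$$

In the second half step, expand the $\alpha_i$ to first order and $\beta$ to order zero around the starting point of the first half step. On the grid of step $h$ this gives

$$z^\pm_{v+1}=\mathcal E(z_v^\pm,w_v)+\sum_{i,j}\beta_{ij}(z_v^\pm)(S^{ij}\pm A^{ij})+e_v^\pm,$$

where $e^\pm$ has order 1. Both $S$ and $A$ are martingale increments of size $O(h)$. So (b) gives $z_v^\pm-z_v^c=O(h^{1/2})$, which completes the first claim.

Let $\bar z=\frac12(z^++z^-)$. Then $\frac12(\alpha_i(z_v^+)+\alpha_i(z_v^-))=\alpha_i(\bar z_v)+O(h)$ and $\beta(z_v^\pm)=\beta(z_v^c)+O(h^{1/2})$. Averaging the two recursions gives

$$\bar z_{v+1}=\mathcal E(\bar z_v,w_v)+\sum_{i,j}\beta_{ij}(z_v^c)S^{ij}+\bar e_v,$$

where $\bar e$ has order 1. Comparing with the recursion for $z^c$, we get $\bar z_v-z_v^c=O(h)$ from (b). $\square$

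**Proof of Theorem 6.1.** Set $\Lambda=1+|\mathcal Z_N|+1/\rho(\mathcal Z_N)$. This variable has moments of all orders because $y$ is regular. Let $\Omega_m$ be the event that $\Lambda\le m^\eta$ and that $z^+,z^-,z^c$ lie in the ball with center $\mathcal Z_N$ and radius $m^{-1/4}$. For each $\eta>0$, Lemma 6.2 gives $P(\Omega_m^c)=O(m^{-p})$ for every $p$.

Take $\eta$ small and $m$ large. On $\Omega_m$ we then have $\rho\ge\rho(\mathcal Z_N)/2\ge1/m$ throughout this ball. By (6.3) and Taylor's formula,

$$|\xi_\ell(f)|\le C\Lambda^C\Big(\big|\tfrac12(z^++z^-)-z^c\big|+|z^+-z^-|^2\Big)\qquad\text{on }\Omega_m.$$

On $\Omega_m^c$ we use the bound $|\Theta_f^m(z)|\le C(m+|z|)^C$. Altogether $E(\xi_\ell(f)^2)\le C4^{-\ell}$, and so

$$E(\Xi(f)^2)=\sum_\ell E(\xi_\ell(f)^2)/p_\ell<\infty.$$

The same argument shows that $\Theta_f^m(z^c)\to\Theta_f(\mathcal Z_N)$ in $L^1$. Since $z^+$ and $z^-$ have the same law, the series $\sum_\ell E(\xi_\ell(f))$ telescopes. By (6.2) its sum is $\langle f(Z_N)\rangle$.

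By the law of large numbers, $r_n/n$ converges to $1+N\sum_\ell2^\ell p_\ell=1+\frac{3+\sqrt2}2N$, and $\frac1n\sum_i\Xi_i(1)$ converges to $\langle1\rangle$. It remains to apply the ordinary CLT to the centered variables $\Xi_i(f-\pi_Nf)$. $\square$

**Remark:** The variable $\Xi(1)$ is an unbiased estimate of the likelihood, with finite variance and finite expected cost. The variance (6.5) can be estimated from the same sample. On the other hand the weights are signed, the procedure is not recursive in $N$, and the dimension of $\mathcal Z$ grows quickly with $Nq$.

## 7 Smoothness alone gives no rate

By an *algorithm of cost $r$* for a family of models we mean a measurable randomized procedure of the following kind. It receives the exact observation $y$. It chooses points adaptively, and at each of them it learns the exact values of the coefficients and of all their derivatives. For every $y$ and every model of the family, the expected number of points is at most $r$. All other computations are free. The procedure of Section 6 is of this kind, and so is any particle system of bounded size based on the Euler scheme.

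**Theorem 7.1** *There are a test function $f\in C_b^\infty$ and a family of models with $d=4$ and $N=q=1$, such that:*

*a) The coefficients form a bounded subset of $C_b^\infty$, and $\phi$ is the last coordinate. In each model, $Y_1$ takes its values in $[0,1]$ and has there a density between $1/2$ and $3$.*

*b) Let $\varepsilon_r\to0$, and for each $r$ let $\hat\pi_r(y)$ be the output of an algorithm of cost $r$. Then there is a model in the family such that, for almost every $y\in[0,1]$,*

$$P\big(|\hat\pi_r(y)-\pi_1f(y)|\ge\varepsilon_r\big)\ge\tfrac25\qquad\text{for infinitely many }r.$$

**Proof.** 1) We construct a diffusion which writes the binary digits of $Y_1$ one after the other. For $k\ge0$ let $T_k=(1-\frac1{k+1},1-\frac1{k+2})$. For $j\ge1$ let $I_j=(1+\frac1{j+1},1+\frac1j)$, and let $\eta_j$ be the standard Gaussian measure of $I_j$. Set $\delta_k=10^{-3}k^{-2}$ and $n_k=k2^{\sqrt k}$ for $k\ge1$. Choose smooth functions as follows.

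- $\sigma_k$ has compact support in the first half of $T_k$, and $\int\sigma_k^2=1$.
- $\lambda_k\ge0$ has compact support in the second half of $T_k$, and $\int\lambda_k=1$.
- $g_k$ is 1-periodic with values in $[0,1]$. It equals 0 on one arc of length $(1-\delta_k)/2$, and 1 on another arc of the same length.
- $\chi_j$ has compact support in $I_j$ and values in $[0,1]$. It equals 1 on a set of Gaussian measure at least $0.99\,\eta_j$.

We can arrange that, for each fixed order, the derivatives of these functions are bounded by a polynomial in their index.

The parameter is a sequence $\theta=(\theta_j)$ with $\theta_j\in\{j,j+1,\dots\}\cup\{\infty\}$. The process $Z=(\tau,S,B,Y)$ starts at 0, is driven by one real Wiener process, and solves

$$d\tau=dt,\qquad dS=\sigma_0(\tau)dW,\qquad dB=\sum_{k\ge1}2^{-\sqrt k}\sigma_k(\tau)dW,$$

$$dY=\sum_{k\ge1}2^{-k}\lambda_k(\tau)\,g_k(n_kB)\Big(1-\sum_{j:\,\theta_j=k}\chi_j(S)\Big)dt.\tag{7.1}$$

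The derivatives of order $i$ of the $k$th term in (7.1) are at most $C_ik^{C_i}2^{i\sqrt k-k}$. Those of the $k$th term for $B$ are at most $C_ik^{C_i}2^{-\sqrt k}$. So the coefficients are bounded in $C_b^\infty$, uniformly in $\theta$.

2) From now on $S$ denotes $S_1$, which is standard Gaussian. The process $B$ is constant on the second half of $T_k$. Let $U_k$ be the value of $n_kB$ there, modulo 1, and set $\xi_k=g_k(U_k)$.

The sequence $(U_k)$ is independent of $S$. Given the past, $U_k$ is a Gaussian variable of variance $k^2$ taken modulo 1, so its conditional density differs from 1 by at most $3e^{-19k^2}$. Hence the law of $(U_k)$ lies between $0.99$ and $1.01$ times the law $P_0$ of independent uniform variables.

Let $Y^0=\sum_l2^{-l}\xi_l$, and $Y^{k,c}=Y^0-c2^{-k}\xi_k$ for $c\in[0,1]$. If $S\in I_j$ and $\theta_j=k<\infty$, then $Y_1=Y^{k,\chi_j(S)}$. In all other cases $Y_1=Y^0$.

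Let $K$ be the almost surely finite set of indices $l$ for which $U_l$ lies outside the two arcs. Under $P_0$ and given $K$, the $\xi_l$ with $l\notin K$ are independent fair binary digits. So, given $K$, the density of $Y^{k,c}$ is at most $2^{|K|+1}$. The event $\{K\ne\emptyset\}$ therefore contributes to the density at most

$$2\Big(\prod_l(1+\delta_l)-\prod_l(1-\delta_l)\Big)\le0.007.$$

The event $\{K=\emptyset\}$ has $P_0$-probability at least $0.998$. On it, $Y^0$ is uniform on $[0,1]$, and $Y^{k,1}$ is uniform on the set of $y\in[0,1]$ whose $k$th binary digit $d_k(y)$ is 0.

Now return to the true law. Let $p_0$ be the density of $Y^0$, and let $p_{j,k}$ be the density of $Y^{k,\chi_j(S)}$ given $S\in I_j$. For $y\in[0,1]$ outside one null set, the above gives $0.98\le p_0(y)\le1.02$ and $p_{j,k}(y)\le2.03$, and

$$p_{j,k}(y)\ge1.95\ \text{ if }d_k(y)=0,\qquad p_{j,k}(y)\le0.04\ \text{ if }d_k(y)=1.\tag{7.2}$$

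With the convention $p_{j,\infty}=p_0$, the density of $Y_1$ is

$$p_\theta=p_0+\sum_j\eta_j(p_{j,\theta_j}-p_0).$$

Since $\sum_j\eta_j<0.14$, it lies between $1/2$ and $2.03$. This proves (a).

3) Let $f$ be a smooth function of the second coordinate, with values in $[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The filter in the model $\theta$ is

$$\pi^\theta(y)=1-c_f\,\frac{p_0(y)}{p_\theta(y)},\qquad c_f=E(1-f(S))\ge\tfrac12.$$

Fix $j$ and all the $\theta_i$ with $i\ne j$, and write $\pi^{(k)}$ for the filter when $\theta_j=k$. By (7.2),

$$\pi^{(k)}(y)-\pi^{(\infty)}(y)\ \begin{cases}\ \ge\eta_j/10&\text{if }d_k(y)=0,\\[1mm] \ \le-\eta_j/10&\text{if }d_k(y)=1.\end{cases}\tag{7.3}$$

4) Choose increasing integers $r_j\ge j$ with $\varepsilon_{r_j}\le\eta_j/10$, and sets $\Lambda_j\subset\{j,j+1,\dots\}$ with $100r_j$ elements. By Hoeffding's inequality and the Borel–Cantelli lemma, almost every $y$ has the following property: for all large $j$, each of the values 0 and 1 is taken by $d_k(y)$ for at least $40r_j$ indices $k\in\Lambda_j$. Fix such a $y$ and such a $j$.

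Run the algorithm of cost $r_j$ on the model with $\theta_j=\infty$. Suppose that its output is at most $\pi^{(\infty)}(y)$ with probability at least $1/2$; the opposite case is symmetric. For all but at most $10r_j$ indices $k$, the probability that it examines a point with $\tau\in T_k$ is at most $1/10$. If it examines no such point, it returns the same output on the model with $\theta_j=k$. By (7.3), at least $30r_j$ of the choices $\theta_j\in\Lambda_j$ therefore satisfy

$$P\big(|\hat\pi_{r_j}(y)-\pi^\theta(y)|\ge\varepsilon_{r_j}\big)\ge\tfrac25.\tag{7.4}$$

5) Let the $\theta_j$ be independent and uniform on the sets $\Lambda_j$, with joint law $\mathbf P$. Let $A_j$ be the set of $\theta$ which satisfy (7.4). By Step 4, $\mathbf P(A_j\mid\theta_1,\dots,\theta_{j-1})\ge0.3$ for all large $j$.

Fix $j_0$, and let $A$ be the event that no $A_j$ with $j\ge j_0$ occurs. Since $\mathbf P(A\mid\theta_1,\dots,\theta_{j-1})\to1_A$ in $L^1$, we have

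$$0=\mathbf P(A\cap A_j)\ge0.3\,\mathbf P(A)-o(1).$$

So $\mathbf P(A)=0$. Thus, for almost every $y$, (7.4) holds infinitely often for $\mathbf P$-almost every $\theta$. Fubini's theorem gives (b). $\square$

**Remarks:** 1) These models satisfy (S) and (D). Apply Theorem 7.1 to the procedure of Section 6, with $\varepsilon_r=r^{-1/4}$. In view of Theorem 6.1, we obtain a model with $C_b^\infty$ coefficients for which almost no point of $[0,1]$ is regular. So Theorem 3.1 is false without (F).

2) In (7.1) the process $X=(\tau,S,B)$ is autonomous and $dY=h(X)dt$. This is Case B of [7] with the observation noise set to zero. With any positive noise level, Corollary 8.3 of [7] gives a polynomial rate for the same coefficients.
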